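# The Square-Root Cost of False Negatives in Multiple User Tracing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(d,u)$-multiple user tracing matrix is a non-adaptive group testing scheme for $n$ items with at most $d$ defectives. It names at least $u$ defectives (all of them, if there are fewer) and never names a non-defective. Ngo, Porat and Rudra showed that $O((d+u^2)\log n+de_0+de_1)$ tests suffice against $e_0$ false positive and $e_1$ false negative outcomes.

This paper studies how far that bound can be lowered. The term $de_0$ is necessary, but over a wide range the cost of false negatives grows only like $\sqrt{e_1}$.

The main results are the following. (1) For $n\ge d^4$, tracing even one defective takes $\Omega(d\sqrt{e_1\log_d n})$ tests. (2) Randomized constructions, decodable in time linear in the matrix size, attain this bound in a wide range. For $d^4\le n\le d^{O(1)}$ and all $u,e_0,e_1$, the optimal number of tests is
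$$\Theta\big(d\log d+u^2+de_0+d\sqrt{e_1}+(u+\log d)e_1\big).$$
For arbitrary $n\ge d^4$ our bounds match when $u\le\sqrt d$ and $e_1\le d^{2-\epsilon}\log n$. (3) For all $d\le n$ and $u\le\sqrt d$ we determine the optimum up to logarithmic factors. In that sense the square-root law holds up to $d=n^{2/3}$, and a new regime appears beyond it.

## 1 Introduction

In *non-adaptive group testing*, an unknown set $S\subseteq[n]$ of at most $d$ *defectives* is probed by $t$ tests fixed in advance. A test is a subset of $[n]$, and it is positive when it meets $S$. The tests form the rows of a binary $t\times n$ matrix. An adversary may turn up to $e_0$ negative results into *false positives*, and up to $e_1$ positive results into *false negatives*.

The first goal one can set is to recover $S$ exactly. For $n\ge d^3$ this takes $\Omega(d^2\log n/\log d)$ tests, even without errors [11, 13].

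The second goal is to find a superset of $S$ with $\Theta(d)$ extra items. This is the task of *list disjunct matrices*. Ngo, Porat and Rudra [17] proved that its cost is
$$\Theta(d\log(n/d)+e_0+de_1).\tag{1}$$

The third goal is to find a subset of $S$, as one must when a false accusation is unacceptable. This is the task of *multiple user tracing* (MUT) matrices, which [17] describes as duals of list disjunct matrices. One might guess that their cost is (1) with $e_0$ and $e_1$ exchanged. We show that there is a further term, which is not linear in the number of errors.

### 1.1 Tracing Matrices and Main Results

Single user tracing was introduced by Csűrös and Ruszinkó [10], and the version with $u$ users by Laczay and Ruszinkó [15]. Without errors, Alon and Asodi [2, 3] showed that $O((d+u^2)\log n)$ tests suffice. For large $n$ this is optimal up to a factor $\log u$ in the second term.

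With adversarial errors, the best bound we know of is
$$O\big((d+u^2)\log n+de_0+de_1\big),\tag{2}$$
from [17, Theorem 24]. That theorem also has an efficiently decodable variant with more tests, whose error parameters were corrected by Cheraghchi and Nakos [9]. We know of no lower bound in which the number of errors interacts with $n$. Recent work on finding a subset of the defectives [6, 7, 16] treats noiseless tests.

Let $\tau$ be the optimal number of tests. For $n\ge d^4$ we prove (Theorem 7)
$$\tau=\Omega\left(d\log n+\frac{u^2\log n}{\log 2u}+de_0+(u+\log d)e_1+d\sqrt{\frac{e_1\log n}{\log d}}\right).\tag{3}$$
For all $n\ge d$ we prove (Theorem 13)
$$\tau=O\left((d+u^2)\log n+de_0+(u+\log d)e_1+d\sqrt{\frac{e_1\log n}{\log\left(2+\frac{d^2\log n}{e_1}\right)}}\right).\tag{4}$$
These bounds match when $u\le\sqrt d$ and $e_1\le d^{2-\epsilon}\log n$, for any fixed $\epsilon>0$. When $n$ is polynomial in $d$, a second construction matches (3) for all $u$, $e_0$ and $e_1$.

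For example, take $n=d^4$, $u=1$, $e_0=0$ and $e_1=d$. The noiseless lower bound is $\Omega(d\log d)$, and (2) gives $O(d^2)$. The true value is $\Theta(d^{3/2})$.

### 1.2 Applications and Other Results

*The dual of list disjunct matrices.* Suppose the decoder must return all but $d/4$ of the defectives and nothing else. For $n\ge d^4$ and $e_1\le d^{2-\epsilon}\log n$, the counterpart of (1) is
$$\Theta\big(d\log n+de_0+e_1+d\sqrt{e_1\log_d n}\big).$$

*The best tolerable fraction of false negatives.* By (1), a list disjunct matrix tolerates only an $O(1/d)$ fraction of false negatives. For tracing one user with $e_0=0$, the best fraction is $(1+o(1))/\log_2 d$ as $d\to\infty$.

*Many defectives.* For all $d\le n$ and $u\le\sqrt d$, we show that $\tau$ is within a factor $O(\log n)$ of
$$\Phi=d(e_0+1)+ue_1+\min\big\{d\sqrt{e_1},\ n(e_0+1)+n^{1/2}e_1^{3/4}\big\}.\tag{5}$$

Our constructions are randomized, and we do not obtain sublinear decoding time.

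## 2 Error-Correcting Tracing/Sublist Matrices

Throughout, $4\le d\le n$, $1\le u\le d$ and $e_0,e_1\ge0$ are integers, and $\log$ has base 2. We identify column $j$ of a binary $t\times n$ matrix $\mathbf M$ with a set $\mathbf M^j\subseteq[t]$, and put $\mathbf M(S)=\bigcup_{j\in S}\mathbf M^j$. We write $S-j$ and $S+j$ for $S\setminus\{j\}$ and $S\cup\{j\}$.

A set $y\subseteq[t]$ is an *outcome* of $S$ if $|y\setminus\mathbf M(S)|\le e_0$ and $|\mathbf M(S)\setminus y|\le e_1$.

**Definition 1.** *A decoder $D:2^{[t]}\to2^{[n]}$ is* sound *if $D(y)\subseteq S$ whenever $|S|\le d$ and $y$ is an outcome of $S$. Suppose $\mathbf M$ has a sound decoder that meets one of the following conditions for all such $S$ and $y$. Then $\mathbf M$ is called*

- *a $(d,u,e_0,e_1)$-MUT matrix, if $|D(y)|\ge\min(u,|S|)$;*
- *a $(d,e_0,e_1)$-sublist matrix, if $|S\setminus D(y)|\le d/4$;*
- *a $(d,e_0,e_1)$-weak tracing matrix, if $D(y)\neq\emptyset$ when $|S|>d/4$.*

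Let $\tau=\tau(d,u,e_0,e_1,n)$ and $\sigma(d)=\sigma(d,e_0,e_1,n)$ be the least numbers of rows of a MUT matrix and of a sublist matrix. Both kinds of matrix are weak tracing. Sublist matrices are a special case of Cheraghchi's error-correcting measurement matrices [8].

A matrix is *$m^r$-disjunct* if each column has at least $r$ rows outside the union of any $m$ or fewer other columns. For $r=1$ it is called *$m$-disjunct*. We use the following classical bound.

**Theorem 2 ([11, 13]).** *For $m\ge2$ and $n\ge m^3$, an $m$-disjunct matrix with $n$ columns has $\Omega(m^2\log n/\log m)$ rows.*

## 3 Intuition behind the Square Root

This section is informal. Among about $d$ defectives, a typical one contributes at most about $w=t/d$ positive tests of its own. The adversary can frame an innocent item $j$ by choosing $m$ defectives whose columns cover those $w$ tests of $j$. It then erases the other tests that these $m$ items make positive, at a cost of about $mw$ false negatives. One column can be expected to cover $\log_d n$ tests of $j$, so $m\approx w/\log_d n$. The attack therefore succeeds unless $w^2\gtrsim e_1\log_d n$.

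The difficulty is that the decoder chooses which defective to name, and it need not choose a typical one. We handle this by querying it repeatedly, each time removing the item it names. Most removed items contribute few new tests. Since this process describes *every* set of a given size, a counting argument yields a single background set against which the decoder names many different light items. These items must form a disjunct matrix.

The construction reverses the attack. In an expander, hiding a defective costs $\Omega(w)$ false negatives, so only $O(e_1/w)$ defectives can be hidden. If any two columns share at most $a$ rows, the hidden items account for $O(ae_1/w)$ tests of an innocent item. This is too few to frame it once $w^2\gg ae_1$.

## 4 Bounds

In Lemmas 3 and 4 and Theorem 5, $\mathbf M$ is a $(d,e_0,e_1)$-weak tracing $t\times n$ matrix with decoder $D$, and $k=\lfloor d/4\rfloor$.

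Any set $S$ of size $2k$ can be *peeled* as follows. Put $S_{2k}=S$. For $i=2k,\dots,k+1$, let $j_i$ be the least element of $D(\mathbf M(S_i))$, and put $S_{i-1}=S_i-j_i$. The item $j_i$ exists because $i>d/4$, and it lies in $S_i$ by soundness. The $k$ *increments* $\mathbf M^{j_i}\setminus\mathbf M(S_{i-1})$ are pairwise disjoint.

The first lemma adapts known arguments. Part (ii) uses a chain of sets as in [8]. Part (iii) is the parity argument for locally thin families [4], and versions of its conclusion appear in [7, 10].

**Lemma 3.** *We have (i) $t>e_1$, (ii) $t\ge k(e_0+1)$, and (iii) $2^t\ge\binom{n-d}{k}$.*

*Proof.* (i) Otherwise $\emptyset$ is an outcome both of $\emptyset$ and of a set of size $d$, which is impossible.

(ii) If the increment of $j_i$ had size at most $e_0$, then $\mathbf M(S_i)$ would be an outcome of $S_{i-1}$. Soundness would give $j_i\in S_{i-1}$. So all $k$ increments have size greater than $e_0$.

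(iii) Suppose not. Then any $n-d$ columns include two different $k$-sets with the same sum modulo 2. Their symmetric difference is a nonempty set of at most $2k$ columns with sum zero. Take disjoint sets of this kind until their union $S$ has more than $d/4$ elements. Then $|S|\le d$, and $\mathbf M(S-j)=\mathbf M(S)$ for every $j\in S$. Soundness forces $D(\mathbf M(S))=\emptyset$, a contradiction. ∎

The next lemma is the main step. It finds a large, sparse disjunct matrix inside any weak tracing matrix.

**Lemma 4.** *Let $w=3t/k$ and $m=\min\{k,\lfloor e_1/w\rfloor\}$. Then $\mathbf M$ has an $m$-disjunct submatrix with at least $n/(2d)^{3/2}$ columns, each of weight at most $w$.*

*Proof.* For $P\subseteq[n]$ with $k\le|P|<2k$, define
$$B(P)=\big\{j\notin P:\ j\in D(\mathbf M(P+j))\ \text{ and }\ |\mathbf M^j\setminus\mathbf M(P)|\le w\big\}.$$
Consider the submatrix with columns $B(P)$ and rows $[t]\setminus\mathbf M(P)$. Its columns have weight at most $w$.

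We claim that it is $m$-disjunct. Suppose $j\in B(P)$ and $\mathbf M^j\setminus\mathbf M(P)\subseteq\mathbf M(T)$, where $T\subseteq B(P)-j$ and $|T|\le m$. Then $y=\mathbf M(P+j)$ satisfies
$$y\subseteq\mathbf M(P\cup T)\qquad\text{and}\qquad|\mathbf M(P\cup T)\setminus y|\le mw\le e_1.$$
So $y$ is an outcome of $P\cup T$, a set of size at most $3k\le d$ that omits $j$. As $j\in D(y)$, this contradicts soundness.

It remains to bound $N=\max_P|B(P)|$ from below. Peel a $2k$-set $S$, and call step $i$ *light* if its increment has size at most $w$. The increments are disjoint, so at least $k-t/w=2k/3$ steps are light. At a light step, $j_i\in B(S_{i-1})$.

We can specify $S$ by giving $S_k$, then the set of light steps, and then $j_{k+1},\dots,j_{2k}$ in this order. A light step has at most $N$ choices, and any other step has at most $n$. Hence
$$\binom n{2k}\le\binom nk\,2^k\,n^k\,(N/n)^{2k/3}.$$
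On the other hand, $\binom n{2k}/\binom nk\ge\left(\frac{n-2k}{2k}\right)^k\ge(n/d)^k$. Therefore $(N/n)^{2/3}\ge1/(2d)$. ∎

**Theorem 5.** *If $n\ge d^4$, then $t=\Omega\big(d\log n+de_0+e_1+d\sqrt{e_1\log_d n}\big)$.*

*Proof.* Lemma 3 gives the first three terms. Put $L=\log_d n$. We must show that $t^2=\Omega(d^2e_1L)$.

Take $w$ and $m$ from Lemma 4, and let $N$ be the number of columns of the submatrix. Since $n\ge d^4\ge256$, we have $N\ge n^{5/8}/3\ge n^{3/8}$.

If $m=0$, then $w>e_1$ and so $t=\Omega(de_1)$. Multiplying by $t=\Omega(d\log n)$ finishes this case.

Now let $m\ge1$ and $s=\lceil w/m\rceil$. We use the own-subset argument of Erdős, Frankl and Füredi [12]. Split each column of the submatrix into at most $m$ nonempty parts of size at most $s$. By disjunctness, one of these parts is contained in no other column. Thus
$$N\le\sum_{i=1}^s\binom ti.\tag{6}$$

If $s=1$, then $t\ge N\ge d^2n^{1/8}/3=\Omega(d^2L)$. Multiplying by $t>e_1$ finishes this case.

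If $s\ge2$, then $s\le2w/m$ and $3t/s\le3tm/w=km\le d^2$. The sum in (6) is at most $(3t/s)^s$ when $s\le t$, and at most $2^s$ otherwise. So $N\le d^{2s}$, which gives $w=\Omega(mL)$. There are two possibilities for $m$.

- If $m=k$, then $t=kw/3=\Omega(d^2L)$, and we again multiply by $t>e_1$.
- Otherwise $m=\lfloor e_1/w\rfloor\ge e_1/(2w)$. Then $w^2=\Omega(e_1L)$, and $t^2=k^2w^2/9=\Omega(d^2e_1L)$. ∎

A MUT matrix must also handle small sets, and this forces more rows.

**Lemma 6.** *A $(d,u,e_0,e_1)$-MUT matrix with $t$ rows is $(u-1)$-disjunct. Moreover, $t\ge u(e_1+1)$ and $t\ge(e_1+1)\log d$.*

*Proof.* Let $1\le|S|\le u$ and $j\in S$. If $|\mathbf M^j\setminus\mathbf M(S-j)|\le e_1$, then $y=\mathbf M(S-j)$ is an outcome of both $S$ and $S-j$. This would give $S=D(y)\subseteq S-j$. So each $j\in S$ has more than $e_1$ rows outside $\mathbf M(S-j)$, which proves the first two claims.

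Let $g(v)=\min_{|S|=v}|\mathbf M(S)|$. We have just seen that $g(1)\ge e_1+1$. For $2v\le d$, split any $2v$-set into two $v$-sets $A$ and $B$. Since they are disjoint, $\mathbf M(A)\cap\mathbf M(B)$ is not an outcome of both. We may therefore assume that $|\mathbf M(A)\setminus\mathbf M(B)|>e_1$. It follows that $g(2v)\ge g(v)+e_1+1$, and hence $t\ge(e_1+1)(\lfloor\log d\rfloor+1)$. ∎

Theorem 5, Lemma 6 and Theorem 2 together give the following. (For $u\le2$, the $u^2$ term is absorbed by $d\log n$.)

**Theorem 7.** *If $n\ge d^4$, then the lower bound (3) holds.*

## 5 Constructions

We assume $e_1\ge1$ from now on. This loses nothing, because raising $e_1$ from 0 to 1 changes each of our bounds by at most a constant factor. (For $e_1=0$, the last term of (4) is read as zero.)

We need one known result.

**Theorem 8 ([17, Corollary 19]).** *For $1\le m\le n$ and $r\ge1$, there is an $m^r$-disjunct matrix with $n$ columns and $O(m^2\log n+mr)$ rows.*

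With $r=e_0+e_1+1$, such a matrix recovers any set of at most $m$ defectives exactly. The decoder returns the items that lie in at most $e_1$ negative tests.

### 5.1 Sublist Matrices Using Expansion and Small Intersections

In this subsection $k$ is any integer with $4\le k\le n$. We consider matrices $\mathbf A$ whose columns all have weight $w$ and which satisfy two conditions.

- **(E)** $|\mathbf A(T)|\ge\frac{63}{64}w|T|$ whenever $|T|\le2k$.
- **(I)** Any two columns share at most $a$ rows.

The decoder below is a threshold form of the "definite defectives" rule [1]. A similar form is used for random noise in [18]. In our setting $e_1$ may be much larger than $w$, so the first pass can lose defectives altogether.

**Lemma 9.** *Suppose that (E) and (I) hold and that $w\ge\max\{8e_0,\ 64e_1/k,\ 8\sqrt{ae_1}\}$. Then $\mathbf A$ is a $(k,e_0,e_1)$-sublist matrix, decodable in time linear in its size.*

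*Proof.* Given $y$, compute
$$C=\{j:|\mathbf A^j\setminus y|\le w/4\},\qquad Z=\{j\in C:|(\mathbf A^j\cap y)\setminus\mathbf A(C-j)|>w/4\},$$
and return $Z$. Let $y$ be an outcome of $S$, where $|S|\le k$.

*Few defectives are hidden.* Let $H=S\setminus C$. Then $|\mathbf A(H)|\le e_1+\frac34w|H|$. By (E), $|H|\le8e_1/w\le k/8$.

*The decoder is sound.* Let $j\in C\setminus S$. Since $S\cap C\subseteq C-j$, each row of $(\mathbf A^j\cap y)\setminus\mathbf A(C-j)$ is a false positive or lies in $\mathbf A(H)$. By (I), the number of these rows is at most
$$e_0+a|H|\le w/8+8ae_1/w\le w/4.$$
So $j\notin Z$.

*There are few candidates.* Suppose $U\subseteq C\setminus S$ has size $k$. Then
$$|\mathbf A(S\cup U)|\le w|S|+e_0+wk/4\le w|S|+3wk/8.$$
But (E) gives $|\mathbf A(S\cup U)|\ge w|S|+31wk/32$. So no such $U$ exists, and $|C|\le2k$.

*Few candidates are rejected.* Count the pairs $(j,i)$ with $j\in C$ and $i\in\mathbf A^j\cap\mathbf A(C-j)$. By (E), there are at most $2(w|C|-|\mathbf A(C)|)\le wk/16$ of them. Each $j\in C\setminus Z$ occurs in at least $w/2$ pairs, so $|C\setminus Z|\le k/8$.

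Altogether, $|S\setminus Z|\le|H|+|C\setminus Z|\le k/4$. ∎

To obtain (E), we attach random labels to the symbols of a code.

**Lemma 10.** *Let $c_1,\dots,c_n\in[p]^w$ be words, any two of which agree in at most $\delta w$ positions. Suppose that $w\ge192\log n$ and that $b\ge1024k\delta$ is a positive integer. Choose $g_j(i)\in[b]$ uniformly and independently, and define a matrix with $wpb$ rows by*
$$\mathbf A^j=\{(i,c_j(i),g_j(i)):i\in[w]\}.$$
*Then (E) holds with probability at least $2/3$.*

*Proof.* Fix $T$ of size $v$, where $1\le v\le2k$, and reveal its labels in increasing order of $j$. Call $(j,i)$ a *collision* if its row already belongs to an earlier column of $T$. The number of collisions is $vw-|\mathbf A(T)|$.

Whatever has been revealed before, $(j,i)$ is a collision with probability at most
$$|\{j'\in T:j'<j,\ c_{j'}(i)=c_j(i)\}|/b.$$
These fixed numbers have sum $\mu\le2kv\delta w/b\le vw/512$. With $z=\lceil vw/64\rceil$, the probability of at least $z$ collisions is at most
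$$\mu^z/z!\le(3\mu/z)^z\le2^{-z}\le n^{-3v}.$$
Summing over $T$ gives a failure probability of at most $\sum_{v\ge1}n^{-2v}\le1/3$. ∎

Put $\lambda_k=\log(2+k^2\log n/e_1)$.

**Theorem 11.** *(a) We have $\sigma(k)=O\big(k\log n+ke_0+e_1+k\sqrt{e_1\log n/\lambda_k}\big)$.*

*(b) If $n\le k^c$, then $\sigma(k)=O_c\big(k\log k+ke_0+e_1+k\sqrt{e_1}\big)$.*

*Proof.* (a) Apply Lemma 10 with $p=\delta=1$, $b=1024k$ and
$$w=\Big\lceil\max\big\{192\log n,\ 8e_0,\ 64e_1/k,\ 32\sqrt{e_1\log n/\lambda_k}\big\}\Big\rceil.$$
Set $a=w^2/(64e_1)$, so that $a\ge16\log n/\lambda_k$. With $x=k^2\log n/e_1$ we have
$$\frac{ab}{3w}\ge\frac{5kw}{e_1}\ge5\max\big\{64,\ 32\sqrt{x/\lambda_k}\big\}\ge(2+x)^{1/4}=2^{\lambda_k/4}.$$
The third inequality is clear for $x\le2$. For $x>2$ it follows from $x\ge(2+x)/2$ and $\lambda_k\le2\sqrt{2+x}$.

The number of rows shared by two columns is binomial with parameters $w$ and $1/b$. It exceeds $a$ with probability at most $(3w/(ab))^a\le2^{-a\lambda_k/4}\le n^{-4}$. So (E) and (I) both hold with probability at least $1/2$. Lemma 9 applies, and the matrix has $1024kw$ rows.

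(b) If $e_1\le k$, then $\lambda_k\ge\log k$ and (a) suffices.

Otherwise let $z=\min\{k,\sqrt{e_1}\}\ge\sqrt k$, choose a prime $p\in[z,2z]$, and put $h=\lceil2c\rceil$. Since $p^h\ge n$, there are $n$ distinct polynomials of degree less than $h$ over $\mathbb F_p$. Let $w$ be the least multiple of $p$ that is at least
$$\max\{192\log n,\ 8e_0,\ 64e_1/k,\ 64he_1/p\}.$$
Let $c_j$ be the table of values of the $j$th polynomial, repeated $w/p$ times. Apply Lemma 10 with $\delta=h/p$ and $b=\lceil1024kh/p\rceil$.

Condition (I) holds with $a=wh/p$ for every choice of labels, and $w^2\ge64ae_1$. So Lemma 9 applies. The number of rows is $wpb=O_c(kw)$, and $w=O_c(\log k+e_0+e_1/k+\sqrt{e_1})$. ∎

### 5.2 Black-Box Conversion Using Halving

We now stack matrices for geometrically decreasing numbers of defectives, as is done in [2, 5]. Let $k_i=\lfloor d/2^i\rfloor$. Let $I$ be the first index with $k_I\le4u$, and put $K=k_I$.

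**Proposition 12.** *Stack a $(k_i,e_0,e_1)$-sublist matrix for each $i<I$ and a $K^{e_0+e_1+1}$-disjunct matrix. The result is a $(d,u,e_0,e_1)$-MUT matrix.*

*Proof.* Decode the blocks in order. We maintain that $|S|\le k_i$ on reaching block $i$. If a block $i<I$ returns at least $u$ items, output them. Otherwise $|S|<u+k_i/4<k_i/2$, and so $|S|\le k_{i+1}$. If the last block is reached, it recovers $S$ exactly. ∎

**Theorem 13.** *The upper bound (4) holds for all $n\ge d$. If $n\le d^c$, then also*
$$\tau=O_c\big(d\log d+u^2+de_0+d\sqrt{e_1}+(u+\log d)e_1\big).$$
*In both cases the matrix can be decoded in time linear in its size.*

*Proof.* For (4), use Theorems 11(a) and 8 in Proposition 12. The disjunct block has $O(u^2\log n+u(e_0+e_1))$ rows. The first three terms of Theorem 11(a) sum to $O(d\log n+de_0+e_1\log d)$. For the last term, note that $\lambda_d\le\lambda_{k_i}+2\log(d/k_i)\le(2i+3)\lambda_{k_i}$. Hence
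$$\sum_{i<I}\frac{k_i}{\sqrt{\lambda_{k_i}}}\le\frac d{\sqrt{\lambda_d}}\sum_{i\ge0}2^{-i}\sqrt{2i+3}=O\Big(\frac d{\sqrt{\lambda_d}}\Big).$$

Now let $n\le d^c$. For blocks with $k_i\ge\sqrt d$, use Theorem 11(b) with exponent $2c$. For the other sublist blocks use Theorem 11(a). Their square-root terms sum to $O(\sqrt{de_1\log n})=O_c(d\sqrt{e_1})$.

It remains to build the disjunct block, with $r=e_0+e_1+1$. If $K\le\sqrt d$, Theorem 8 suffices. Otherwise put $h=\lceil2c\rceil$ and take a prime $p\in[2hK,4hK]$. Use the Kautz–Singleton matrix [14], whose columns are the graphs in $\mathbb F_p^2$ of $n$ polynomials of degree less than $h$. Each column has at least $p/2$ rows outside any $K$ others. So $\lceil2r/p\rceil$ copies form a $K^r$-disjunct matrix with $O_c(u^2+ur)$ rows. ∎

## 6 Applications

*Optimal MUT and sublist matrices.* If $e_1\le d^{2-\epsilon}\log n$, then $\lambda_d\ge\epsilon\log d$. If $e_1\ge d^2\log n$, then the square-root terms are at most $e_1$. Comparing Theorems 5 and 7 with Theorems 11 and 13 now gives two corollaries.

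**Corollary 14.** *Fix $\epsilon>0$ and let $n\ge d^4$. Suppose that $e_1\le d^{2-\epsilon}\log n$ or $e_1\ge d^2\log n$. Then*
$$\sigma(d)=\Theta_\epsilon\big(d\log n+de_0+e_1+d\sqrt{e_1\log_d n}\big).$$
*If also $u\le\sqrt d$, then*
$$\tau=\Theta_\epsilon\big(d\log n+de_0+(u+\log d)e_1+d\sqrt{e_1\log_d n}\big).$$

**Corollary 15.** *Fix $c\ge4$ and let $d^4\le n\le d^c$. For all $u$, $e_0$ and $e_1$,*
$$\sigma(d)=\Theta_c\big(d\log d+de_0+e_1+d\sqrt{e_1}\big),$$
$$\tau=\Theta_c\big(d\log d+u^2+de_0+d\sqrt{e_1}+(u+\log d)e_1\big).$$

Two gaps remain when $n$ is superpolynomial in $d$. One is the classical factor $\log u$ in the $u^2$ term. The other is a factor $O(\sqrt{\log d})$ when $e_1=d^{2-o(1)}\log n$.

*The best tolerable fraction of false negatives.* Lemma 6 gives $e_1/t<1/\log d$ for every MUT matrix. This is sharp, including the constant, although the decoder we use to show it is exhaustive.

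**Proposition 16.** *Let $u=1$ and $e_0=0$. If $d\to\infty$ and $e_1/(d^2\log n)\to\infty$, then $\tau=(1+o(1))\,e_1\log d$.*

*Proof.* The lower bound is Lemma 6. For the upper bound, fix $\eta>0$, put $g=\ln d$, and draw $t=\lceil(1+\eta)e_1\log d\rceil$ rows independently. For each row, choose $x\in[1/(dg),g]$ with density $1/(x\ln(dg^2))$. Then include each item independently with probability $1-\exp(-x)$.

A *configuration* consists of a set $S$ of size $v\in[d]$ and, for each $j\in S$, a set $S_j\not\ni j$ of size at most $v$. A row *separates* the configuration if it contains some $j\in S$ and misses $S_j$.

Condition on $x$ and on the least member $j$ of $S$ in the row. This forces no item other than $j$ into the row, so the row misses $S_j$ with probability at least $\exp(-vx)$. Given $x$, the row therefore separates with probability at least $\exp(-vx)-\exp(-2vx)$. Now
$$\int_0^\infty\frac{\exp(-vx)-\exp(-2vx)}{x}\,dx=\ln2,$$
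and each of the two ranges outside $[1/(dg),g]$ contributes at most $1/g$. So a row separates with probability at least $(1-o(1))/\log d$.

By the Chernoff bound, a given configuration has at most $e_1$ separating rows with probability $\exp(-\Omega_\eta(e_1))$. There are at most $(n+1)^{d^2+d}$ configurations. Hence some matrix gives each of them more than $e_1$ separating rows.

Decode $y$ as the intersection of all sets of size at most $d$ that have $y$ as an outcome. This decoder is sound. Let $S$ be a largest such set, and suppose that $S\ne\emptyset$ but the intersection is empty. For each $j\in S$, choose such a set $S_j$ that omits $j$. Since $e_0=0$, we have $y\subseteq\mathbf M(S_j)$ for all $j$. Every separating row then lies in $\mathbf M(S)\setminus y$, which contradicts $|\mathbf M(S)\setminus y|\le e_1$. ∎

*Many defectives.* When $d$ is close to $n$, testing items individually becomes competitive. The next lemma replaces Lemma 4 in this range, at the price of a logarithm. Put $\Lambda=\lceil\log n\rceil+2$.

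**Lemma 17.** *Let $e_1\le d^2$, and let $k$ be real with $1\le k\le d/(8\Lambda)$. Every $(d,u,e_0,e_1)$-MUT $t\times n$ matrix satisfies*
$$t\ge\min\left\{\frac{k\sqrt{e_1}}{16},\ \max\Big\{\frac{n(e_0+1)}4,\ \frac{ne_1}{32k\Lambda}\Big\}\right\}.$$

*Proof.* Suppose not, and put $w=4t/k$ and $h=4t/n$. Then $2w\le d/2$ and $4w^2\le e_1/2$. Moreover, either (A) $h<e_0+1$ or (B) $4k\Lambda h\le e_1/2$.

For $F\subseteq[n]$, let $F^*$ contain each member of $F$ independently with probability $k/n$. Start with $F=[n]$, and repeatedly delete an item $j\in F$ for which
$$\mathbb E\,|\mathbf M^j\setminus\mathbf M(F^*-j)|>w\qquad\text{or}\qquad|\mathbf M^j\setminus\mathbf M(F-j)|>h.$$
A deletion of the first kind lowers $\mathbb E|\mathbf M(F^*)|$ by more than $wk/n=4t/n$. A deletion of the second kind lowers $|\mathbf M(F)|$ by more than $4t/n$. Both quantities lie in $[0,t]$ and never increase, so the process stops with $|F|\ge n/2$.

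Let $S$ be the union of $\Lambda$ independent copies of $F^*$. By Markov's inequality applied to each copy, the condition
$$|\mathbf M^j\setminus\mathbf M(S-j)|\le2w\quad\text{for all }j\in F\tag{7}$$
fails with probability at most $n2^{-\Lambda}\le1/4$. Also $\Pr[|S|>4k\Lambda]\le1/4$ and $\Pr[S=\emptyset]\le\exp(-k\Lambda/2)<1/4$. So we can fix $S$ satisfying (7) with $1\le|S|\le4k\Lambda\le d/2$.

Let $R$ be the set of rows that lie in exactly one column of $F$. Each column of $F$ contains at most $h$ of them. Put $y=\mathbf M(S)$ in case (A), and $y=\mathbf M(S)\setminus R$ in case (B). In either case $y$ is an outcome of $S$, so there is some $j\in D(y)\subseteq S$.

For each row of $\mathbf M^j\setminus(\mathbf M(S-j)\cup R)$, choose another column of $F$ that contains it. Add these at most $2w$ items to $S-j$, and call the result $S'$. Then $j\notin S'$ and $|S'|\le d$. By (7),
$$\mathbf M(S)\setminus\mathbf M(S')\subseteq R\cap\mathbf M^j\qquad\text{and}\qquad|\mathbf M(S')\setminus\mathbf M(S)|\le4w^2\le e_1/2.$$

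In case (A), $|R\cap\mathbf M^j|\le e_0$. In case (B), $y\subseteq\mathbf M(S')$ and $|\mathbf M(S')\setminus y|\le e_1/2+h|S|\le e_1$. In both cases $y$ is an outcome of $S'$, which contradicts soundness. ∎

**Theorem 18.** *For all $4\le d\le n$ and $u\le\sqrt d$, the quantity $\Phi$ in (5) satisfies $\tau=\Omega(\Phi/\log n)$ and $\tau=O(\Phi\log n)$.*

*Proof.* Put $\kappa=n^{1/2}e_1^{1/4}$, so that $\kappa\sqrt{e_1}=ne_1/\kappa=n^{1/2}e_1^{3/4}$.

For the lower bound, Lemmas 3 and 6 give the first two terms of $\Phi$. If $e_1>d^2$ or $d<8\Lambda$, then $\tau\ge e_1\ge d\sqrt{e_1}/(8\Lambda)$ and we are done. Otherwise apply Lemma 17 with $k=d/(8\Lambda)$, and again with $k=\min\{d/(8\Lambda),\kappa\}$. This gives
$$\Lambda\tau=\Omega\big(\min\{d\sqrt{e_1},\,n(e_0+1)\}\big)\qquad\text{and}\qquad\Lambda\tau=\Omega\big(\min\{d\sqrt{e_1},\,n^{1/2}e_1^{3/4}\}\big).$$
Adding these two bounds gives the third term.

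For the upper bound, (4) suffices when the minimum in (5) is $d\sqrt{e_1}$. For the other case, consider testing every item alone $e_0+1+\lceil4e_1/k\rceil$ times, and reporting the items with more than $e_0$ positive results. This is sound, and hiding one defective costs more than $4e_1/k$ false negatives. So it is a $(k,e_0,e_1)$-sublist matrix.

In Proposition 12, use this matrix when $k_i>\kappa$, and Theorem 11(a) when $k_i\le\kappa$. The blocks of the first kind have $O(n(e_0+1)\log d+ne_1/\kappa)$ rows in total. The remaining blocks, including the disjunct one, have
$$O\big(d\log n+de_0+(u+\log d)e_1+\kappa\sqrt{e_1\log n}\big)$$
rows. Both totals are $O(\Phi\log n)$. ∎

By the weighted AM–GM inequality, $n+n^{1/2}e_1^{3/4}\ge n^{2/3}\sqrt{e_1}$. So for $d\le n^{2/3}$ the minimum in (5) is always $d\sqrt{e_1}$. On the other hand, take $d=n^{2/3+\epsilon}$, $u=1$, $e_0=0$ and $e_1=n^{2/3}$. Then $\tau=O(n\log n)$, while $d\sqrt{e_1}=n^{1+\epsilon}$. The square-root lower bound therefore does not extend beyond the exponent $2/3$.
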